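# GGM cover filter: False Discovery Rate Control for Gaussian Graphical Models in Any Dimension and with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Maathuis proved finite sample false discovery rate (FDR) control for the edges of a Gaussian graphical model when all $p$ variables are observed and the sample size satisfies $n\ge 2p$. We remove both restrictions. Our polynomial-time procedure controls the directional FDR for all $n$ and $p$, given only upper bounds $d$ on the average degree and $h$ on the number of hidden variables. The guarantee needs no eigenvalue, incoherence, signal strength or screening condition, and the graph need not be identifiable. For bounded-degree graphs, under regularity conditions that concern power only, the procedure attains the optimal signal threshold when $d(\log p/n+h/p)\to0$. The logarithm can be dropped for edges that are stronger by a constant factor. Conversely, if $d(1/n+h/p)\to\infty$ and $p\ge n^{1+\varepsilon}$, no procedure with FDR at most $q$ can guarantee power above $2q+o(1)$.

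## 1 Introduction

A Gaussian graphical model records which variables remain dependent after all others are accounted for. In applications there are often more variables than observations, and some relevant variables are not measured. Let $(X,H)$ be centered and jointly Gaussian, where $X\in\mathbb R^p$ is observed and $H\in\mathbb R^h$ is hidden. Write $\Sigma=\operatorname{Cov}(X)$ and $\Omega^{-1}=\operatorname{Cov}(X\mid H)$. The edges among the observed variables form the set
$$E=\{\{i,j\}:i\ne j,\ \Omega_{ij}\neq0\}.$$
The usual model is the case $h=0$.

From $n$ independent copies of $X$, we want an edge set $\widehat E$ and signs $\widehat s_e$ such that
$$\mathbb E[\mathrm{FDP}_{\rm dir}(\Omega)]\le q,\qquad \mathrm{FDP}_{\rm dir}(\Omega)=\frac{|\{e\in\widehat E:\widehat s_e\Omega_e\le0\}|}{|\widehat E|\vee1}.$$
This directional FDR counts false edges and wrong signs, so it bounds the FDR of Benjamini and Hochberg (1995).

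For $h=0$ and $n>p$, the FDR can be controlled in finite samples by applying the correction of Benjamini and Yekutieli (2001) to partial correlation tests (Drton and Perlman, 2007), or by conditional calibration (Fithian and Lei, 2022). Our starting point is the GGM knockoff filter of Li and Maathuis (2021), whose main theorem assumes $n\ge2p$.

In high dimensions, Liu (2013) and Dai et al. (2023) obtain asymptotic control under sparsity and regularity conditions. Koka et al. (2024) build on the T-Rex selector and inherit its assumptions. Li and Maathuis suggest a screening step as in Barber and Candès (2019), which is valid if no true edge is screened out. Wasserman et al. (2013) give lower bounds for inference on partial correlations without structural assumptions.

With hidden variables, Chandrasekaran et al. (2012), Ren et al. (2015) and Shah et al. (2020) study estimation or asymptotic inference. They require the hidden effects to be spread over many nodes. We know of no finite sample FDR guarantee that allows arbitrary hidden effects.

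We make two contributions. The first is the GGM cover filter, which controls the directional FDR for all $n$ and $p$ whenever the average degree is at most $d$ and there are at most $h$ hidden variables (Theorem 1). For $h=0$ and $d=p-1$ this imposes no condition on $\Omega$. Hidden variables, and directions of small variance that the sample cannot reveal, both perturb $\Omega$ by a matrix of low rank. We show that the large entries of a nearly sparse, low-rank matrix can be covered by few nodes. The filter does not locate these nodes, but reserves part of its error budget for them.

The second contribution determines when such a guarantee is compatible with high power. For bounded-degree graphs with order $p$ edges and $p\ge n^{1+\varepsilon}$, the transition is at
$$d\left(\frac1n+\frac hp\right)\asymp1$$
(Theorems 2 and 3). Thus the sample size has to be compared with $d$ rather than $p$, and $o(p/d)$ hidden variables can be guarded against.

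Section 2 recalls the GGM knockoff filter. Section 3 gives the new procedure and its guarantee, Section 4 studies power, and Section 5 lists limitations. All proofs are in the supplementary material.

## 2 Recap: The GGM knockoff filter

Let $h=0$. Li and Maathuis (2021) regress each variable on all others and compute fixed-X knockoff statistics $W^{(i)}_j$ (Barber and Candès, 2015). Under their AND rule, the pair $\{i,j\}$ is selected if $W^{(i)}_j\ge T_i$ and $W^{(j)}_i\ge T_j$. The thresholds maximize $|\widehat E|$ subject to
$$\frac{a+|\{j:W_j^{(i)}\le-T_i\}|}{|\widehat E|\vee1}\le\frac{2q}{c_ap}\quad\text{for all }i,$$
where $(a,c_a)$ is $(1,1.93)$ or $(0.01,102)$. Their main theorem states that the FDR is at most $q$ if $n\ge2p$.

The proof needs the null statistics of each regression to have symmetric signs. If $p>n$, the knockoffs cannot be constructed. If $h>0$, the regressions describe the graph of $\Sigma^{-1}$, which can be disjoint from $E$. We therefore use different statistics.

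The constraint also shows that a nonempty output has at least $ac_ap/(2q)$ edges. Our power analysis likewise concerns graphs with at least order $p$ edges.

## 3 GGM cover filter

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_1$ for the operator norm, Frobenius norm, largest absolute entry and largest absolute column sum. The number of nonzero entries is $\|\cdot\|_0$, and $m=p(p-1)/2$.

**Definition 3.1 (Model class).** The class $\mathcal M(d,h)$ consists of all pairs $\Sigma\succeq0$, $\Omega\succ0$ such that
$$2|E|\le dp\qquad\text{and}\qquad\operatorname{rank}(\Sigma-\Omega^{-1})\le h.$$

This class contains the hidden variable models of Section 1 with average degree at most $d$. It allows hubs and arbitrarily ill-conditioned matrices.

### 3.1 Construction of the feature statistics

Split the data into $\mathbf X_1$ and $\mathbf X_2$, where $\mathbf X_2$ has rows $x_1,\dots,x_N$ and $N\ge2$. From $\mathbf X_1$, compute any positive definite *pilot* estimate $A$ of $\Omega$. Multiply variable $i$ by $\sqrt{A_{ii}}$ and transform $A,\Sigma,\Omega$ accordingly, so that $A$ has unit diagonal. This preserves the model class, the edges and their signs.

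Let $\widehat S=\mathbf X_2^T\mathbf X_2/N$, $\widehat C=A\widehat SA$ and $C=A\Sigma A$. Define
$$T=2A-\widehat C,\qquad \widehat\sigma_{ij}=1\vee\Big(\sqrt{\widehat C_{ii}\widehat C_{jj}}+|\widehat C_{ij}|\Big),\qquad W_{ij}=\frac{|T_{ij}|}{\widehat\sigma_{ij}}.\tag{1}$$
The matrix $T$ is a sample-split version of the de-sparsified estimator of Janková and van de Geer (2015). Its mean given $\mathbf X_1$ is $\Theta=2A-C$.

**Lemma 3.1 (Noise).** For $i\ne j$ and $0<u<1/4$,
$$\mathbb P\Big(|T_{ij}-\Theta_{ij}|>\frac{u}{1-4u}\,\widehat\sigma_{ij}\ \Big|\ \mathbf X_1\Big)\le4e^{-Nu^2/2}.$$

### 3.2 Covering the bias by few nodes

Single entries of the bias $\Theta-\Omega$ can be arbitrarily large. To limit where they occur, we use a rank inequality in which entries are truncated at one. It combines the classical Frobenius bound for perturbed identity matrices (see Alon, 2009) with a Turán-type argument for sparse matrices (see Golovnev et al., 2018).

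**Lemma 3.2 (Truncated rank inequality).** Let $Q$ be a real $\ell\times\ell$ matrix with $|Q_{ii}|\ge1$ for all $i$. Then
$$\ell^2\le4\operatorname{rank}(Q)\sum_{i,j}\min(1,Q_{ij}^2).$$

Put $M=A^{1/2}\Sigma A^{1/2}$ and $b=\|M-I\|_F^2$, and define
$$\nu(\tau;b,\gamma,r)=\frac{2\|A\|b}{\gamma\tau}+2\sqrt{(h+r)\Big(dp+\|A\|_0+\frac{4\|A\|^2b}{\gamma^2\tau^2}\Big)}.\tag{2}$$

**Lemma 3.3 (Cover of the bias).** Let $(\Sigma,\Omega)\in\mathcal M(d,h)$ and $0<\gamma\le1/2$. Suppose that at most $r$ eigenvalues of $M$ are smaller than $\gamma$. For every $\tau>0$ there is a set $J$ of at most $\nu(\tau;b,\gamma,r)$ nodes such that
$$|\Theta_{ij}-\Omega_{ij}|<\tau\qquad\text{for all distinct }i,j\notin J.$$

The unknown quantities in (2) depend only on $\Sigma$, and can be bounded from the data. We estimate the loss $b$ on held-out data, in the spirit of Nickl and van de Geer (2013), with the U-statistic of Chen et al. (2010) and Cai and Ma (2013):
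$$U=\frac1{N(N-1)}\sum_{l\ne l'}(x_l^TAx_{l'})^2-\frac2N\sum_lx_l^TAx_l+p.$$
Let $\alpha=q/4$ and $v(x)=\sqrt{8/N}(\sqrt x+x)+8(p+x)/N$. With $\sup\emptyset=0$, set
$$\widehat b=\sup\{x\ge0:x\le U+\alpha^{-1/2}v(x)\},\qquad
\widehat\gamma=\frac12\wedge\frac{\lambda_{\min}(A^{1/2}\widehat SA^{1/2})}{\big(1+\sqrt{p/N}+\sqrt{2\log(1/\alpha)/N}\big)^2}.$$

**Lemma 3.4 (Confidence bounds).** Given $\mathbf X_1$, each of the events $b\le\widehat b$ and $\lambda_{\min}(M)\ge\widehat\gamma$ has probability at least $1-\alpha$. For fixed $q$ and $N\to\infty$, $\widehat b=O_P(b+p/N)$.

At most $4b$ eigenvalues of $M$ are smaller than $1/2$. This leads to
$$\widehat\nu(\tau)=\min\{\nu(\tau;\widehat b,\tfrac12,4\widehat b),\ \nu(\tau;\widehat b,\widehat\gamma,0)\},\tag{3}$$
with the convention that $\nu=\infty$ if $b=\infty$ or $\gamma=0$. The second term matters only when $N\ge p$.

### 3.3 Obtaining the global threshold

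Let $c_m=\sum_{\ell=1}^m1/\ell$. For $1\le\ell\le m$, put
$$u_\ell=\sqrt{\frac2N\log\frac{4mc_m}{\alpha\ell}},\qquad g_\ell=\frac{u_\ell}{1-4u_\ell},$$
with $g_\ell=\infty$ if $u_\ell\ge1/4$. These are Benjamini–Yekutieli critical values for the noise.

Let $\widehat E(t)=\{e:W_e\ge t\}$ and $\tau(t)=t-g_{|\widehat E(t)|}$, so that $\tau(t)$ is the margin left for bias. For an edge set $F$, let $D(F,x)$ be the sum of its $\lfloor x\wedge p\rfloor$ largest degrees. The threshold is
$$\widehat t=\min\Big\{t\in\{W_e\}:\ \tau(t)>0,\ \ D\big(\widehat E(t),\widehat\nu(\tau(t))\big)\le\alpha|\widehat E(t)|\Big\},\tag{4}$$
with $\min\emptyset=\infty$.

> **Algorithm 1: GGM cover filter**
>
> **Input:** the data, the level $q$, the bounds $d$ and $h$, and a pilot estimator.
>
> **Step 1.** Split the sample, compute $A$ from $\mathbf X_1$, and rescale.
>
> **Step 2.** Compute $W$ by (1) and $\widehat\nu$ by (3).
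>
> **Step 3.** Compute $\widehat t$ by (4).
>
> **Output:** $\widehat E=\widehat E(\widehat t)$, with signs $\widehat s_e=\operatorname{sign}(T_e)$.

Computing $\widehat b$ amounts to solving a quadratic inequality in $\sqrt x$, and (4) has at most $m$ candidates. Given $A$, the algorithm runs in polynomial time.

### 3.4 Finite sample graph-wise FDR control guarantee

**Theorem 1 (Finite sample directional FDR control of the GGM cover filter).** *Let $n,p\ge2$ and $q\in(0,1)$. Let the observations be i.i.d. $\mathcal N_p(0,\Sigma)$, where $(\Sigma,\Omega)\in\mathcal M(d,h)$ for some $\Omega$. For every pilot estimator, Algorithm 1 satisfies*
$$\mathbb E\Big[\max_{\Omega:\,(\Sigma,\Omega)\in\mathcal M(d,h)}\mathrm{FDP}_{\rm dir}(\Omega)\Big]\le q.$$

The maximum is inside the expectation. The guarantee thus holds simultaneously for all graphs in the class that are compatible with the law of the data.

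## 4 Power of the GGM cover filter

### 4.1 Power guarantee

Since the empty graph also controls the FDR, Theorem 1 needs a companion result on power. Let $p\to\infty$, with $q$, $K\ge1$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$ fixed. We give $2\lfloor\delta n/2\rfloor$ observations to $\mathbf X_1$, so $N\ge(1-\delta)n$. Write $\rho_{ij}=-\Omega_{ij}/\sqrt{\Omega_{ii}\Omega_{jj}}$ and $\Gamma=\Sigma-\Omega^{-1}$. The following conditions refer to the variables before rescaling.

- **(C1)** $\lambda_{\min}(\Omega)\ge1/K$ and $\|\Omega\|_1\le K$. The maximum degree is at most $k$, where $1\le k\le\sqrt p$ and $k\log p=O(\sqrt n)$.
- **(C2)** $\|\Gamma\|=O(1)$, $\|\Gamma\|_{\max}=O(n^{-1/2})$ and $h\|\Gamma\|_F^2=O(p^2/n)$.
- **(C3)** There is a set $E_*\subseteq E$ with $|E_*|\ge kp/K$ on which $|\rho_e|\ge(1+\varepsilon)\sqrt{2\log(p/k)/N}$.

**Theorem 2 (Power of the GGM cover filter).** *Let $(\Sigma,\Omega)\in\mathcal M(d,h)$ satisfy (C1)–(C3), and use the polynomial-time pilot of Appendix B.1. Assume that $dh=o(p)$ and that one of the following holds:*

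1. *$kd\log p=o(n)$;*
2. *$kd=o(n)$, and $|\rho_e|\ge C_0\sqrt{\log p/n}$ for all $e\in E$, where $C_0=C_0(K,\delta)$;*
3. *$n\ge2p$ and $\Gamma\succeq0$.*

*Then $|\widehat E\cap E_*|/|E_*|\to1$ in probability.*

Case 3 with $h=0$ and $d=p-1$ is the setting of Li and Maathuis. Condition (C2) holds for every $h$ if $\Gamma=0$. It also holds for weak, spread-out hidden effects with $\|\Gamma\|=O(1)$, $\|\Gamma\|_{\max}=O(h/p)$ and $h=O(p/\sqrt n)$.

Strong hidden effects can be handled by a preliminary adjustment, related to the diversified projections of Fan and Liao (2022). Let the columns of $V$ be the first $h$ observations, and let the rows of $\mathbf Y$ be the others. Let the columns of $O$ be an orthonormal basis, computed from $\mathbf YV$, of the orthogonal complement of its column space. Run Algorithm 1 on $O^T\mathbf Y$, with $2h$ in place of $h$.

**Proposition 1 (Strong hidden effects).** *If $\Sigma\succ0$, $h\le p$ and $n\ge2h+2$, the adjusted procedure satisfies Theorem 1. Cases 1 and 2 of Theorem 2 hold for it with (C2) replaced by the following: $h$ is fixed, $n=O(p)$, and $\Gamma=\Lambda\Lambda^T$, where $\Lambda\in\mathbb R^{p\times h}$ has bounded entries and $\Lambda^T\Lambda\succeq(p/K)I$.*

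### 4.2 Lower bounds

Let $p$ be divisible by four and $0<\rho\le1/2$. Let $\mathcal P(\rho)$ be the set of models with $\Sigma^{-1}=\Omega=I-\rho G$, where $G$ is the adjacency matrix of a matching with $s=p/4$ edges. These models satisfy the matrix conditions in (C1) and (C2) with $k=1$. The power of a procedure is $\mathbb E|\widehat E\cap E|/s$.

**Theorem 3 (Limits for all procedures).** *Let $d\ge1$ and $\varepsilon\in(0,1)$. Consider any procedure, possibly randomized, whose ordinary FDR is at most $q$ on $\mathcal M(d,h)$.*

*(a) If $p\to\infty$, $\log p=o(n)$ and $\rho^2\le(1-\varepsilon)\,2\log p/n$, its minimal power over $\mathcal P(\rho)$ is at most $q+o(1)$.*

*(b) If $dh\ge p/2$, its power is at most $2q$ throughout $\mathcal P(\rho)$, for every $n$.*

*(c) There is a constant $C_\varepsilon$ such that, if $n\ge C_\varepsilon$, $p\ge n^{1+\varepsilon}$ and $d\ge C_\varepsilon n$, its power is at most $2q+\varepsilon$ throughout $\mathcal P(\rho)$.*

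Since $\delta$ can be arbitrarily small, part (a) shows that the constant $2$ in (C3) is optimal for $k=1$. Analogous thresholds are known for sequence models (Arias-Castro and Chen, 2017) and database alignment (Dai et al., 2019). Parts (b) and (c), together with case 2 of Theorem 2, give the transition stated in Section 1.

**Remark 4.1.** Edge-wise p-values cannot replace the filter. Let $h\ge1$, take a model in $\mathcal P(\rho)$, and let $1_e$ indicate the endpoints of one edge $e$. Then $\Omega+\rho1_e1_e^T$ lacks this edge and is compatible with the same $\Sigma$. Hence a valid p-value for $e$ is at most $q$ with probability at most $q$. The Benjamini–Hochberg and Benjamini–Yekutieli procedures applied to such p-values have power at most $q$, even where the cover filter has power tending to one.

## 5 Discussion

Finite sample FDR control remains possible when $p\gg n$ and some variables are hidden. The user must supply $d$ and $h$, and Theorem 3 shows that some such input is unavoidable. The bounds can be loose: a graph of bounded degree with sufficiently strong edges is recovered under any $d=o(n)$ and $h=o(p/d)$.

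The cover filter does not dominate the GGM knockoff filter on every data set. Its constants are conservative, its power depends on a good pilot, and we have not studied it in simulations. It remains open whether the factor $k$ in Theorem 2 can be removed in polynomial time, and whether Theorem 3(c) extends to all $p\gg n$.

---

# SUPPLEMENTARY MATERIAL

## A Proofs for Section 3

Throughout this appendix we condition on $\mathbf X_1$.

### A.1 Proof of Lemma 3.1

Note that $T-\Theta=C-\widehat C$. Let $\sigma=\sqrt{C_{ii}C_{jj}}$. The case $\sigma=0$ is trivial, so put $\varrho=C_{ij}/\sigma$.

A product of two standard normals with correlation $\varrho$ has the law of $((1+\varrho)\xi_1^2-(1-\varrho)\xi_2^2)/2$, where the $\xi_l$ are independent standard normals. Thus $(\widehat C_{ij}-C_{ij})/\sigma$ has the law of $\sum_{l\le2N}c_l(\xi_l^2-1)$, with $\|c\|_2^2=(1+\varrho^2)/(2N)$ and $\|c\|_\infty\le1/N$.

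For $2|tc_l|<1$ we have $\log\mathbb Ee^{tc_l(\xi_l^2-1)}\le t^2c_l^2/(1-2|tc_l|)$. By the sub-gamma tail bound (Boucheron et al., 2013, Section 2.4), the sum exceeds $2\|c\|_2\sqrt x+2\|c\|_\infty x$ in absolute value with probability at most $2e^{-x}$. Taking $x=Nu^2/2$ and using $\sqrt{1+\varrho^2}\le1+|\varrho|$ gives
$$\mathbb P\big(|\widehat C_{ij}-C_{ij}|>u(1+u)\sigma+u|C_{ij}|\big)\le2e^{-Nu^2/2}.\tag{5}$$
This holds for any Gaussian sample covariance, and also for $i=j$.

Next, $\mathbb P(\chi_N^2\le N-2\sqrt{Nx})\le e^{-x}$ (Laurent and Massart, 2000, Lemma 1). So $\sigma\le(\widehat C_{ii}\widehat C_{jj})^{1/2}/(1-\sqrt2u)$, except with probability $2e^{-Nu^2/2}$. Outside both exceptional events, the inequality $|C_{ij}|\le|\widehat C_{ij}|+|\widehat C_{ij}-C_{ij}|$ yields
$$|\widehat C_{ij}-C_{ij}|\le\frac{u(1+u)}{(1-u)(1-\sqrt2u)}\widehat\sigma_{ij}\le\frac u{1-4u}\widehat\sigma_{ij}.$$
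The last step uses $1+u\le1/(1-u)$ and $(1-u)^2(1-\sqrt2u)\ge1-4u$. ∎

### A.2 Proof of Lemma 3.2

Let $w=\sum_{i,j}\min(1,Q_{ij}^2)\ge\ell$. Divide row $i$ by $Q_{ii}$. This preserves the rank, makes the diagonal equal to one, and increases no entry in absolute value. For an index set $S$, let $w(S)$ be the sum of $\min(1,Q_{ij}^2)$ over ordered pairs of distinct $i,j\in S$.

For each entry in $S\times S$ of absolute value above one, remove its row index from $S$. Call the remaining set $S'$, and write $Q_{S'S'}=I+B$. Since $B$ acts as $-I$ on the kernel of $I+B$, this kernel has dimension at most $\|B\|_F^2$. Hence
$$\operatorname{rank}Q\ge|S'|-\|B\|_F^2\ge|S|-w(S).$$
Now include each index in $S$ independently with probability $\pi=\ell/(2w)$. Taking expectations gives $\operatorname{rank}Q\ge\pi\ell-\pi^2w=\ell^2/(4w)$. ∎

### A.3 Proof of Lemma 3.3

Obtain $M_*$ from $M$ by replacing each eigenvalue smaller than $\gamma$ by one. Let $\Omega_*=A^{1/2}M_*^{-1}A^{1/2}$. We treat $\Omega_*-\Theta$ and $Z=\Omega-\Omega_*$ in turn.

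*The first part.* We have $\Omega_*-\Theta=A^{1/2}\psi(M)A^{1/2}$, where $\psi(\mu)=(\mu-1)^2/\mu$ for $\mu\ge\gamma$ and $\psi(\mu)=\mu-1$ otherwise. Since $\gamma\le1/2$, in both cases $|\psi(\mu)|\le(\mu-1)^2/\gamma$.

Put $R=A^{1/2}|\psi|(M)A^{1/2}\succeq0$. Then $\operatorname{tr}R\le\|A\|b/\gamma$, and Cauchy–Schwarz in the eigenbasis of $M$ gives $|(\Omega_*-\Theta)_{ij}|\le\sqrt{R_{ii}R_{jj}}$. The set $J_1=\{i:R_{ii}\ge\tau/2\}$ therefore has at most $2\|A\|b/(\gamma\tau)$ elements, and $|(\Omega_*-\Theta)_{ij}|<\tau/2$ for $i,j\notin J_1$.

*The second part.* Since $Z=\Omega(\Omega_*^{-1}-\Omega^{-1})\Omega_*$ and
$$\Omega_*^{-1}-\Omega^{-1}=A^{-1/2}(M_*-M)A^{-1/2}+(\Sigma-\Omega^{-1}),$$
we have $\operatorname{rank}Z\le h+r$. At all but $dp+\|A\|_0$ positions, $\Omega_{ij}=A_{ij}=0$ and so $Z_{ij}=(A-\Omega_*)_{ij}$. Moreover,
$$\|A-\Omega_*\|_F\le\|A\|\,\|I-M_*^{-1}\|_F\le\|A\|\sqrt b/\gamma.$$
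It follows that
$$\sum_{i,j}\min\Big(1,\frac{4Z_{ij}^2}{\tau^2}\Big)\le dp+\|A\|_0+\frac{4\|A\|^2b}{\gamma^2\tau^2}.$$

Take a maximal matching in the graph of pairs with $|Z_{ij}|\ge\tau/2$, and let $J_2$ be its node set. By maximality, $|Z_{ij}|<\tau/2$ for distinct $i,j\notin J_2$. In $(2/\tau)Z_{J_2J_2}$, exchange the two columns of each matched pair. All diagonal entries then have absolute value at least one, so Lemma 3.2 bounds $|J_2|$ by the second term of (2). The set $J=J_1\cup J_2$ has the required properties. ∎

### A.4 Proof of Lemma 3.4

Let $Y_l=A^{1/2}x_lx_l^TA^{1/2}-M$. With the trace inner product,
$$U=b+\frac2N\sum_l\langle Y_l,M-I\rangle+\frac1{N(N-1)}\sum_{l\ne l'}\langle Y_l,Y_{l'}\rangle.$$
The two sums are centered and uncorrelated. In an eigenbasis of $M$, with eigenvalues $\mu_i$, the coordinates $(Y_l)_{ii}$ and $\sqrt2(Y_l)_{ij}$, $i<j$, are uncorrelated with variances $2\mu_i^2$ and $2\mu_i\mu_j$. Hence
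$$\operatorname{Var}U=\frac8N\sum_i\mu_i^2(\mu_i-1)^2+\frac{4\{(\operatorname{tr}M^2)^2+\operatorname{tr}M^4\}}{N(N-1)}\le v(b)^2.$$
Here we used $\mu_i\le1+\sqrt b$, $\operatorname{tr}M^4\le(\operatorname{tr}M^2)^2$, $\operatorname{tr}M^2\le2(p+b)$ and $N(N-1)\ge N^2/2$. Chebyshev's inequality gives $\mathbb P(b>\widehat b)\le\alpha$.

For large $N$ there is a constant $C_q$ with $\alpha^{-1/2}v(x)\le x/2+C_qp/N$ for all $x\ge0$. Then $\widehat b\le2|U|+2C_qp/N$ and $\mathbb E|U|\le b+v(b)$, which gives the stated order.

Finally, for an $N\times p$ standard Gaussian matrix $G$, each of the bounds
$$s_{\max}(G)\le\sqrt N+\sqrt p+x,\qquad s_{\min}(G)\ge\sqrt N-\sqrt p-x\tag{6}$$
on its extreme singular values fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). We may write
$$A^{1/2}\widehat SA^{1/2}=M^{1/2}G^TGM^{1/2}/N\preceq s_{\max}(G)^2M/N.$$
Taking $x=\sqrt{2\log(1/\alpha)}$ proves the claim about $\widehat\gamma$. ∎

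### A.5 Proof of Theorem 1

For each pair $e$, let $\ell_e$ be the smallest $\ell\le m$ with $|T_e-\Theta_e|>g_\ell\widehat\sigma_e$, and let $\ell_e=\infty$ if there is none. As $g_\ell$ is nonincreasing, Lemma 3.1 gives $\mathbb P(\ell_e\le\ell)\le\alpha\ell/(mc_m)$. Summation by parts, as in Benjamini and Yekutieli (2001), yields
$$\mathbb E\frac1{\ell_e}=\sum_{\ell=1}^{m-1}\frac{\mathbb P(\ell_e\le\ell)}{\ell(\ell+1)}+\frac{\mathbb P(\ell_e\le m)}m\le\frac\alpha m.\tag{7}$$

Let $\mathcal A$ be the event that $b\le\widehat b$ and $\lambda_{\min}(M)\ge\widehat\gamma$. Lemma 3.4 gives $\mathbb P(\mathcal A^c)\le2\alpha$.

Suppose that $\mathcal A$ holds and $\widehat\ell=|\widehat E|\ge1$, and put $\widehat\tau=\tau(\widehat t)$. Fix any $\Omega$ with $(\Sigma,\Omega)\in\mathcal M(d,h)$. Lemma 3.3 is deterministic, so it applies with data-dependent $\tau$ and $\gamma$. Since $\nu$ is nondecreasing in $b$ and $r$, it provides a set $J$ with $|J|\le\widehat\nu(\widehat\tau)$. By (4), at most $\alpha\widehat\ell$ selected edges meet $J$.

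Now let $e\in\widehat E$ avoid $J$ and satisfy $\widehat s_e\Omega_e\le0$. Then $|T_e-\Omega_e|\ge|T_e|\ge\widehat t\,\widehat\sigma_e$. As $\widehat\sigma_e\ge1$,
$$|T_e-\Theta_e|>\widehat t\,\widehat\sigma_e-\widehat\tau\ge g_{\widehat\ell}\,\widehat\sigma_e.$$
Thus $\ell_e\le\widehat\ell$, and $e$ contributes at most $1/\ell_e$ to the false discovery proportion. In all cases,
$$\mathrm{FDP}_{\rm dir}(\Omega)\le\mathbf 1_{\mathcal A^c}+\alpha+\sum_e\frac1{\ell_e}.$$
The right side does not depend on $\Omega$. By (7), its expectation is at most $4\alpha=q$. ∎

## B Proofs for Section 4.1

Put $\lambda=\sqrt{\log p/n}$. By (C1), $k\lambda\to0$ and $k\lambda^2=O(n^{-1/2})$. We write "whp" for "with probability tending to one".

### B.1 The pilot

Let $S_0$ and $S_1$ be the sample covariances of the two halves of $\mathbf X_1$. By (5), a union bound and (C2), $\|S_0-\Omega^{-1}\|_{\max}\le C_1\lambda$ whp, for some $C_1=C_1(K,\delta)$. Set $\eta=2K^2C_1\lambda$. The pilot has three steps.

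1. Let column $i$ of $\widetilde\Omega$ minimize $\|\omega\|_1$ subject to $\|S_0\omega-\mathbf e_i\|_\infty\le KC_1\lambda$, where $\mathbf e_i$ is the $i$th unit vector. This is the CLIME estimator of Cai et al. (2011).
2. Obtain $A_0$ from $(\widetilde\Omega+\widetilde\Omega^T)/2$ by setting to zero the off-diagonal entries of absolute value at most $\eta$.
3. Let $A$ equal $2A_0-A_0S_1A_0$ on the support of $A_0$, and zero elsewhere.

If a program is infeasible or $A$ is not positive definite, use $A=I$.

Whp the columns of $\Omega$ are feasible in Step 1. Then $\|\widetilde\Omega\|_1\le K$ and
$$\|\widetilde\Omega-\Omega\|_{\max}\le K\|\Omega^{-1}\widetilde\Omega-I\|_{\max}\le\eta.$$
So the support of $A_0$ lies in that of $\Omega$ and contains every position with $|\Omega_{ij}|>2\eta$. Also $\|A_0-\Omega\|_{\max}\le2\eta$.

Let $B$ be any symmetric matrix with support in that of $\Omega$ and $\|B-\Omega\|_{\max}=O(\lambda)$. Then $\|B-\Omega\|_1=o(1)$, and
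$$\|2B-B\Sigma B-\Omega\|_{\max}=\|(B-\Omega)\Omega^{-1}(B-\Omega)+B\Gamma B\|_{\max}=O(k\lambda^2+n^{-1/2})=O(n^{-1/2}).\tag{8}$$
Apply this with $B=A_0$, conditionally on $S_0$. Each entry computed in Step 3 has bias $O(n^{-1/2})$ and variance $O(1/n)$. By (5), all these entries have error $O(\lambda)$ whp. Hence whp $\|A-\Omega\|_{\max}=O(\lambda)$, $A$ is positive definite, $\|A\|=O(1)$, $\|A\|_0\le(k+1)p$, and (8) holds with $B=A$.

It follows that $\|A-\Omega\|_F^2=O_P(\beta)$ with $\beta=kp\lambda^2$. In case 2, choose $C_0>4K^3C_1$. Then whp no edge is lost in Step 2, and we may take $\beta=kp/n$.

Write $f=\|\Gamma\|_F^2$. Since $\sqrt b\le K\|A-\Omega\|_F+\|A\|\sqrt f$ and rescaling leaves $b$ unchanged, Lemma 3.4 gives
$$\widehat b=O_P(\beta+f).\tag{9}$$

### B.2 Proof of Theorem 2

*The cover is small.* We show that $\widehat\nu(c\lambda)=o_P(p)$ for every fixed $c>0$. The rescaling factors are bounded above and below whp, so $\|A\|=O(1)$ still holds.

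By (C3), $k=O(d)$. By (C2), $f=O(h)$ and $hf=o(p^2\lambda^2)$, which imply $f=o(p\lambda)$. Also $\beta/\lambda\le kp\lambda=o(p)$. So (9) gives
$$\widehat b/\lambda=o_P(p),\qquad dp+\|A\|_0+\widehat b/\lambda^2=O_P(dp+f/\lambda^2).$$
Since $dh=o(p)$, we also have $h(dp+f/\lambda^2)=o(p^2)$.

In cases 1 and 2, $\beta dp=o(p^2)$ and $\beta f/\lambda^2=O(dph)=o(p^2)$. As $\widehat b=O_P(\beta+h)$, the first term of (3) is $o_P(p)$.

In case 3, $N\ge3p/2$ and $\lambda_{\min}(M)\ge1-o(1)$ whp. By (6), $\widehat\gamma$ is bounded away from zero whp, so the second term of (3) is $o_P(p)$.

*A good threshold is feasible.* We now work with the rescaled variables. Whp and uniformly over entries,
$$\Omega_{ii}=1+o(1),\quad|\Omega_e|=(1+o(1))|\rho_e|,\quad|\Theta_e-\Omega_e|=o(\lambda),\quad\widehat\sigma_e\le1+|\Omega_e|+o(1).$$
The third statement follows from (8). The last follows from (5) and $\|C-\Omega\|_{\max}=o(1)$.

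Let $\rho_0=\sqrt{2\log(p/k)/N}$, so $\rho_0\asymp\lambda$, and let $t_0=(1+\varepsilon/2)\rho_0$. Put $\zeta_e=|T_e-\Theta_e|/\widehat\sigma_e$. For $e\in E_*$,
$$W_e\ge(1+\varepsilon-o(1))\rho_0-\zeta_e.$$
By Lemma 3.1, $\mathbb P(\zeta_e>\varepsilon\rho_0/4)\to0$ uniformly in $e$. Markov's inequality then gives
$$|\widehat E(t_0)\cap E_*|=(1-o_P(1))|E_*|.\tag{10}$$

For $e\notin E$ we have $W_e\le\zeta_e+o(\rho_0)$. Lemma 3.1 with $u=(1+\varepsilon/3)\rho_0$ gives
$$|\widehat E(t_0)\setminus E|=O_P\big(p^2(k/p)^{1+2\varepsilon/3}\big)=o_P(kp).$$

By (10), $|\widehat E(t_0)|\ge kp/(2K)$ whp. Since $\log c_m=o(\log(p/k))$, this implies $g_{|\widehat E(t_0)|}\le(1+o(1))\rho_0$, and so $\tau(t_0)\ge\varepsilon\rho_0/4$. Therefore
$$D\big(\widehat E(t_0),\widehat\nu(\tau(t_0))\big)\le k\,\widehat\nu(\varepsilon\rho_0/4)+2|\widehat E(t_0)\setminus E|=o_P(kp).$$
Thus $t_0$ satisfies both inequalities in (4) whp. So does the smallest $W_e\ge t_0$, because it selects the same edges and $\widehat\nu$ is nonincreasing. Hence $\widehat E\supseteq\widehat E(t_0)$ whp, and (10) completes the proof. ∎

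### B.3 Proof of Proposition 1

Condition on $V$ and $\mathbf YV$. The conditional mean of $\mathbf Y$ has its columns in the column space of $\mathbf YV$. So $O^T\mathbf Y$ has $n-2h$ independent $\mathcal N_p(0,\Sigma')$ rows, where
$$\Sigma'=\Sigma-\Sigma V(V^T\Sigma V)^{-1}V^T\Sigma.$$
If $(\Sigma,\Omega)\in\mathcal M(d,h)$, then $(\Sigma',\Omega)\in\mathcal M(d,2h)$. This proves the first claim.

For the second, write $X=Z+\Lambda H$, with $Z\sim\mathcal N_p(0,\Omega^{-1})$ and $H$ an independent standard normal vector. Then $V^T\Lambda=F\Lambda^T\Lambda+O_P(\sqrt p)$, where $F$ is an $h\times h$ standard Gaussian matrix. Hence $\|(V^T\Lambda)^{-1}\|=O_P(1/p)$, while $\|V\|=O_P(\sqrt p)$.

The rows of $Q=\Lambda(V^T\Lambda)^{-1}V^T$ thus have norm $O_P(p^{-1/2})$ uniformly, and $\|Q\|=O_P(1)$. For fixed $V$, we have $\Sigma'=\operatorname{Cov}(X\mid V^TX)$. Since $QX$ is a function of $V^TX$ and $(I-Q)X=(I-Q)Z$,
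$$\Sigma'=(I-Q)\Omega^{-1}(I-Q)^T-L(V^T\Sigma V)^{-1}L^T,\qquad L=(I-Q)\Omega^{-1}V.$$
The last term has norm $O_P(1/p)$, because $V^T\Sigma V\succeq V^T\Lambda\Lambda^TV$. So $\Sigma'-\Omega^{-1}$ has rank at most $2h$, operator norm $O_P(1)$ and largest entry $O_P(p^{-1/2})$.

As $n=O(p)$, (C2) holds for $\Sigma'$ on events of probability arbitrarily close to one. The tuning of the pilot does not depend on the constants in (C2), so Theorem 2 applies conditionally on $V$. ∎

## C Proof of Theorem 3

### C.1 Part (a)

Match each $i\in\{1,\dots,s\}$ to $\pi(i)$, where $\pi$ is a uniform random injection into the other $3s$ nodes. Let $\mathbb P$ be the joint law of $\pi$ and the data. Let $\mathbb Q_i$ be the same law with the edge $\{i,\pi(i)\}$ deleted from $\Omega$. Then
$$\log\frac{d\mathbb P}{d\mathbb Q_i}=\frac n2\log(1-\rho^2)+\rho\sum_{l=1}^nX_{li}X_{l\pi(i)}.$$
Under $\mathbb P$, this has mean at most $(1-\varepsilon+o(1))\log p$ and variance $O(\log p)$. So the likelihood ratio is at most $p^{1-\varepsilon/2}$ with probability $1-o(1)$.

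Under $\mathbb Q_i$, given the data and the other values of $\pi$, the node $\pi(i)$ is uniform on more than $p/2$ nodes. Hence, uniformly in $i$,
$$\mathbb P\big(\{i,\pi(i)\}\in\widehat E,\ \deg_{\widehat E}(i)\le\log^2p\big)\le o(1)+2p^{-\varepsilon/2}\log^2p=o(1).$$

If $|\widehat E|\le s\log p$, at most $2s/\log p$ nodes have degree above $\log^2p$. If $|\widehat E|>s\log p$, the false discovery proportion is at least $1-1/\log p$, so this event has probability at most $q+o(1)$. The average power is therefore at most $q+o(1)$. ∎

### C.2 Part (b)

Fix a model in $\mathcal P(\rho)$. Suppose that the graph of $\Omega'$ contains at most $\eta s$ edges of $E$. Let $x=|\widehat E\cap E|$. If $x>\eta s$, the two ordinary false discovery proportions add up to at least $1-\eta s/|\widehat E|\ge(x-\eta s)/x$. As $x\le s$, in all cases
$$\mathrm{FDP}(\Omega)+\mathrm{FDP}(\Omega')\ge x/s-\eta.\tag{11}$$

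Divide the edges into at most $h$ groups of at most $\lceil s/h\rceil$ edges each. Let $\Omega'=\Omega+\rho\sum_S1_S1_S^T$, where $S$ runs over the node sets of the groups. The graph of $\Omega'$ is disjoint from $E$, and its degrees are at most $2\lceil s/h\rceil-2\le p/(2h)\le d$.

Moreover, $\Sigma-\Omega'^{-1}$ is positive semidefinite of rank at most $h$. So $(\Sigma,\Omega')$ is a hidden variable model in $\mathcal M(d,h)$ with the same law of the data. Taking expectations in (11) with $\eta=0$ proves the claim. ∎

### C.3 Part (c)

We construct a mixture of fully observed models that lack most edges of $E$ and are nearly indistinguishable from $\Omega$. Let $B=\lceil C_2n\rceil$, where $C_2$ is a large constant depending on $\varepsilon$. We take $n$ large given $C_2$, and $d\ge2B$.

*Construction.* For each edge $\{i,i'\}$, put $y_i=(X_i+X_{i'})/\sqrt2$ and $\bar y_i=(X_i-X_{i'})/\sqrt2$. These variables are independent, with precisions $1-\rho$ and $1+\rho$. We change only the law of $\sqrt{1-\rho}\,y$, which is standard normal on $\mathbb R^s$.

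On a block of $B$ coordinates, use the covariance
$$I+\Delta,\qquad\Delta=-\theta(zz^T-I),\qquad z\in\{\pm1\}^B,\quad0\le\theta<\frac1{B-1}.$$
Its inverse has constant diagonal and largest eigenvalue $\kappa=1/(1-\theta(B-1))$. The diagonal value is continuous in $\theta$, equals one at $\theta=0$, and is unbounded. Choose $\theta$ so that it equals $(1+\rho)/(1-\rho)\le3$. Taking traces gives $\kappa\le3B$.

For $i$ in the block, $y_i$ and $\bar y_i$ now have equal diagonal precision entries. The entry $\Omega'_{ii'}$ of the new precision matrix is half their difference, so it vanishes.

Choose blocks successively and uniformly among the unused coordinates, with independent uniform signs, until at most $\varepsilon s/2$ coordinates remain. This is possible since $B\le\varepsilon s/2$ for large $n$. Every resulting $\Omega'$ has degrees below $2B\le d$ and retains at most $\varepsilon s/2$ edges of $E$.

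*The cost of one block.* Condition on the earlier blocks, and let $P>\varepsilon s/2$ be the number of unused coordinates. We claim that adding one random block changes the law of the sample by at most $C_3n/P$ in total variation, where $C_3$ is an absolute constant.

We use the second moment method. Let $\Delta,\Delta'$ be independent draws, padded with zeros to size $P\times P$. Since $I+\Delta\prec2I$, Gaussian integration gives the chi-squared divergence
$$\chi^2=\mathbb E\det(I-\Delta\Delta')^{-n/2}-1.$$
Let $\ell$ be the size of the intersection of the two blocks. The determinant is unchanged if both matrices are restricted to this intersection. It equals one for $\ell\le1$, since the diagonals vanish.

For $\ell\ge2$, let $x=\sum z_iz_i'$ over the intersection, which is a sum of $\ell$ independent signs. Splitting off a plane that contains the two restricted sign vectors gives
$$\det(I-\Delta\Delta')=(1-\theta^2)^{\ell-2}(1-\phi),\qquad\phi=\theta^2(x^2-2\ell+2)-\theta^4(\ell-1)^2.$$

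Suppose that $2\le\ell\le B/2$, and put $w=\theta^2(x^2+3\ell)$. For large $B$ we have $|\phi|\le w\le1/2$. The inequality $-\log(1-t)\le t+t^2$ for $|t|\le1/2$ yields
$$-\frac n2\log\det(I-\Delta\Delta')\le F:=\frac n2\{\theta^2(x^2-\ell)+2w^2\}.$$
Here $|F|\le nw$ and $\mathbb E[F\mid\ell]=n\mathbb E[w^2\mid\ell]$. For $C_2\ge5$ we have $n\theta^2\ell\le1/4$, so $nw\le x^2/(4\ell)+3/4$. Using $e^F-1\le F+F^2e^{|F|}$ and $\mathbb P(|x|>t\sqrt\ell\mid\ell)\le2e^{-t^2/2}$, we obtain
$$\mathbb E[e^F-1\mid\ell]\le2n^2\,\mathbb E[w^2e^{nw}\mid\ell]\le C_4n^2\theta^4\ell(\ell-1),$$
with $C_4$ absolute. Since $\mathbb E[\ell(\ell-1)]\le B^4/P^2$ and $\theta B\le2$, these overlaps contribute at most $16C_4n^2/P^2$ to $\chi^2$.

For $\ell>B/2$, Cauchy–Schwarz applied to the two likelihood ratios gives
$$\det(I-\Delta\Delta')^{-n/2}\le\det(I-\Delta^2)^{-n/2}\le(2\kappa)^{n/2}\le p^{n/2}.$$
Since $p\ge n^{1+\varepsilon}$, for large $n$ we also have
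$$\mathbb P(\ell>B/2)\le2^B(B/P)^{B/2}\le p^{-\varepsilon B/6}.$$
If $C_2\ge15/\varepsilon$, these overlaps contribute at most $p^{-2}$. Total variation is at most $\sqrt{\chi^2}$, so the claim follows.

*Conclusion.* There are at most $s/B$ blocks. By the triangle inequality, the final mixture is within $2C_3n/(\varepsilon B)$ of the original law in total variation. This is at most $\varepsilon/2$ if $C_2\ge4C_3/\varepsilon^2$.

Take expectations in (11) under the mixture, with $\eta=\varepsilon/2$. The expectation of $\mathrm{FDP}(\Omega')$ is at most $q$. So the statistic $(x/s-\mathrm{FDP}(\Omega))_+$, where again $x=|\widehat E\cap E|$, has expectation at most $q+\varepsilon/2$ under the mixture. It takes values in $[0,1]$, so its expectation under the original law is at most $q+\varepsilon$. Under that law $\mathbb E[\mathrm{FDP}(\Omega)]\le q$, and the power is at most $2q+\varepsilon$. ∎
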